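\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Unitary and orthogonal disorder give the same capacities\\ and free energies on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that a Haar unitary matrix on $\C^N$ can be replaced by a Haar orthogonal matrix on $\R^{2N}$ in any optimization problem that applies the matrix to one vector and is Lipschitz in the result. The optimal value changes by at most a negative power of $N$, uniformly over all problems, and the upper tails are comparable at every scale of probability. We assume no convexity, product structure or replica symmetry. As a result, complex perceptrons with unitarily invariant patterns have the same storage capacities and free energies as their real counterparts, for arbitrary weight sets and constraints. The same holds for Hermitian spin glasses, for mutual information under an arbitrary prior, and over the quaternions. The proof smooths the maximum with a Parisi equation and compares the Laplacians of the two groups.
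\end{abstract}

\noindent\textbf{AMS MSC Classifications (2020):} 82B44, 60B20, 82C32, 60D05

\tableofcontents

\section{Introduction}

A complex neuron with $N$ weights is a real device with $2N$ weights, but its disorder is special. Each complex pattern supplies two real patterns, and the second is the first multiplied by $i$. Half of the randomness of the real model is missing. Any comparison of real and complex capacities has to determine the effect of this dependence.

Gracyk \cite{Gracyk} compares two complex perceptrons, one of which must have real pre-activations. In that replica calculation the overlap matrix is Hermitian, and it is integrated over the unitary group for one model and over the orthogonal group for the other. The calculation assumes replica symmetry and an exchange of limits, and we use none of its conclusions. We take from it a question: can the imaginary part of the overlap ever change the leading order of a capacity or a free energy?

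For a single neuron we show that it cannot. The statement behind this concerns only the two groups, and it holds for models whose free energy nobody knows how to compute.

\medskip
\noindent\textbf{Our contributions.} We prove that the unitary, compact symplectic and orthogonal groups acting on the same real space give
\begin{enumerate}
\item[i.] the same value of $\sup_w f(w,Mw)$, up to a polynomially small error, for every $f$ that is Lipschitz in its second argument (Theorem \ref{thm:main});
\item[ii.] the same probability that a rotated set meets another set, up to a factor of four and a vanishing enlargement of the target (Theorem \ref{thm:main});
\item[iii.] the same quenched Gardner volumes, fractional moments and capacities, to leading order (Corollaries \ref{cor:volume} and \ref{cor:patterns});
\item[iv.] the same mutual information per coordinate, for every prior on the unit ball and every Lipschitz channel with Gaussian noise (Theorem \ref{thm:info}).
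\end{enumerate}
The equivalence fails for problems that apply the same matrix to two vectors.

\medskip
\noindent\textbf{Additional discussion.} For fixed $w$, the vector $Mw$ has the same law under all three groups. This settles first moments. It does not settle a supremum over exponentially many correlated vectors, because a unitary matrix preserves $\operatorname{Im}w^\dagger w'$ and an orthogonal matrix does not.

Our proof has three steps. First, we replace the supremum by a smooth function whose Hessian is expressed through a martingale of nearly rank-one matrices. This removes the imaginary overlaps between replicas. Second, one term survives in the difference of the two Laplacians. It measures the phase of $Mw$ relative to its target. We show that this phase is almost constant along the martingale, by rotating the complex line through the difference of two replicas. Third, we conclude that the unitary average of the smooth function is almost harmonic on the orthogonal group, and hence almost constant. The second step is the main new idea.

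\medskip
\noindent\textbf{Related work.} For annealed quantities, agreement between the two groups after doubling the dimension is well known. See Zuber \cite{Zuber}, Collins, Guionnet and Maurel-Segala \cite{CGM}, and Guionnet and Ma\"ida \cite{GM} for the rank-one Harish-Chandra--Itzykson--Zuber integral. Theorem \ref{thm:main} is a quenched counterpart for arbitrary sets. Replica predictions for particular invariant models show the same agreement \cite{MLKZ}.

Yang, Zhang and Xie \cite{YZX} observed that complex compressed sensing has the phase transition of a real block-sparse problem, and Maleki et al.\ \cite{MAYB} analyzed it by message passing. Gordon's inequality \cite{Gordon} and the convex Gaussian min-max theorem \cite{TOH} concern real Gaussian matrices. Recent work extends them to matrix variables \cite{MatrixCGMT,MatrixGordon}. Exact unitary kinematic formulas are known \cite{BF}. They involve more invariants than the orthogonal formulas and require regular sets.

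On the real side, Fan et al.\ \cite{FMWW} treat the orthogonally invariant spin glass in a replica-symmetric regime. Recent preprints give formulas at all temperatures for that model and for several perceptrons \cite{OAIglass,OAIising,OAIsphere}. We do not use these results, but our theorem carries them over to complex disorder.

Our smoothing device is built from known ideas. Adding a Parisi-type field goes back to Guerra \cite{Guerra}. It is central to Mourrat's approach \cite{Mourrat} and to the recent solutions of non-convex models \cite{CIM,BM}. The associated diffusion is that of Auffinger and Chen \cite{AC}. The covariance bound adapts the basic estimate of stochastic localization \cite{Eldan}. That a small perturbation removes the antisymmetric part of a matrix overlap was proved by Panchenko \cite{Panchenko}, without a rate.

\section{Notations and conventions}

Let $\mathbb F$ be $\C$ or the quaternions, let $b=\dim_\R\mathbb F\in\{2,4\}$, and identify $\mathbb F^N$ with $\R^n$, where $n=bN$. All inner products are real, and $\B$ is the closed unit ball of $\R^n$.

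Put $J_0=I$, and let $J_1,\dots,J_{b-1}$ be the matrices of multiplication by the imaginary units. These are orthogonal and skew-symmetric, and $\{\pm J_0,\dots,\pm J_{b-1}\}$ is a group. Define
\begin{equation}
K=\{M\in \mathrm O(n): MJ_i=J_iM\text{ for all }i\}\subset \mathrm{SO}(n).
\end{equation}
Thus $K$ is $\mathrm U(N)$ or $\mathrm{Sp}(N)$. Its Lie algebra $\mathfrak k$ consists of the skew-symmetric matrices that commute with every $J_i$. Throughout, $U$ is Haar distributed on $K$ and $O$ is Haar distributed on $\mathrm O(n)$.

We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The letter $C$ denotes an absolute constant that may change between lines.

\section{Background}
\label{sec:background}

A perceptron problem consists of a weight set $S\subset\B$, a pattern matrix $Z\in\mathbb F^{P\times N}$ with norm of order one, and a target set $T\subset\mathbb F^P$. Its Gardner volume \cite{Gardner} is the measure of $\{w\in S:Zw\in T\}$. In this scaling the two targets of \cite{Gracyk} are
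\begin{equation}
\label{eq:targets}
T_c=\{\zeta\in\C^P:\operatorname{Re}\zeta_\mu\ge\kappa/\sqrt N\text{ for all }\mu\},\qquad T_r=T_c\cap\R^P .
\end{equation}
The \emph{storage error} is $\mathcal E(Z)=\inf_{w\in S}\dist(Zw,T)$. For these targets it is proportional to the smallest root mean square violation of the constraints. We define the \emph{capacity} as the supremum of those $\alpha$ for which $\E\,\mathcal E(Z)\to0$ along $P=\lfloor\alpha N\rfloor$.

We use two standard facts about compact groups with the Hilbert--Schmidt metric \cite{BGL,Meckes}.
\begin{enumerate}
\item[(F1)] $\mathrm{SO}(n)$ has Ricci curvature $(n-2)/4$ and diameter at most $\pi\sqrt n$. Its heat semigroup therefore satisfies $\|\nabla e^{\tau\Delta}g\|_\infty\le e^{-(n-2)\tau/4}\|\nabla g\|_\infty$.
\item[(F2)] For every $k$, a $1$-Lipschitz function on $K^k$, with the $\ell^2$ product metric and Haar measure, has variance at most $C/n$.
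\end{enumerate}

\section{Main result}

Call $F:\mathrm O(n)\to\R$ a \emph{one-vector problem} if
\begin{equation}
F(M)=\sup_{w\in S}f(w,Mw),
\end{equation}
where $S\subset\B$ is nonempty and $f:S\times\B\to\R$ is bounded above and $1$-Lipschitz in its second argument. Nothing is assumed about $S$ or about the dependence on the first argument. Further optimization variables can be absorbed into $f$. Every such $F$ is $1$-Lipschitz in operator norm. The class is closed under finite maxima and under multiplication of $M$ on either side by a fixed orthogonal matrix.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, with $\varepsilon_n=Cn^{-1/150}$, every one-vector problem satisfies
\begin{equation}
\label{eq:mean}
|\E F(U)-\E F(O)|\le\varepsilon_n .
\end{equation}
Moreover, for every $a\in\R$,
\begin{equation}
\label{eq:tail}
\tfrac14\,\Prob\big(F(O)\ge a+\varepsilon_n\big)\ \le\ \Prob\big(F(U)\ge a\big)\ \le\ 4\,\Prob\big(F(O)\ge a-\varepsilon_n\big).
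\end{equation}
\end{theorem}

Take $F(M)=-\dist(MS,T)$ for arbitrary nonempty closed subsets $S,T$ of the sphere. Then \eqref{eq:tail} gives the kinematic comparison
\begin{equation}
\label{eq:kinematic}
\Prob(US\cap T\ne\emptyset)\le4\,\Prob\big(\dist(OS,T)\le\varepsilon_n\big),
\end{equation}
and the same inequality with $U$ and $O$ exchanged. There is no additive error in the probability, so these bounds apply to events of any rarity.

\subsection{Subsidiary results}
\label{sec:subsidiary}

The theorem reduces to bilinear problems on a finite set $\Sigma\subset\B\times\B\subset\R^{2n}$, whose elements we write as $\sigma=(x,y)$. For $\theta:\Sigma\to\R$, let $\Phi(t,h)=\Phi(t,h;\theta)$ solve the Parisi equation on $[0,1]\times\R^{2n}$,
\begin{equation}
\label{eq:pde}
\partial_t\Phi+\tfrac12\Delta_h\Phi+\tfrac t2|\nabla_h\Phi|^2=0,\qquad
\Phi(1,h)=\log\sum_{\sigma\in\Sigma}e^{\theta(\sigma)+\sqrt n\ip h\sigma}.
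\end{equation}
With $W$ a standard Brownian motion, run the diffusion
\begin{equation}
\label{eq:sde}
dh_t=t\,\nabla_h\Phi(t,h_t)\,dt+dW_t,\qquad h_0=0 .
\end{equation}
Then draw $\sigma$ with probability proportional to $e^{\theta(\sigma)+\sqrt n\ip{h_1}\sigma}$.

Let $\E_t$ and $\Var_t$ denote conditioning on $\mathcal F_t$, the history of $h$ up to time $t$. Let $\mu_t$ be the conditional law of $\sigma$, with mean $\sigma_t=(x_t,y_t)$ and covariance matrix $\Gamma_t$. For $\phi:\Sigma\to\R$, write $\partial_\phi$ for differentiation in $\theta$ in the direction $\phi$.

\begin{lemma}
\label{lem:smooth}
The following hold for every $\Sigma$ and $\theta$.
\begin{enumerate}
\item[i.] $0\le\Phi(0,0)-\log\sum_\sigma e^{\theta(\sigma)}\le n$.
\item[ii.] Relative to Wiener measure, $(h_u)_{u\le t}$ has log-density $t\Phi(t,h_t)-\int_0^t\Phi(u,h_u)\,du$. Given $\mathcal F_t$, and relative to Wiener measure times counting measure, the rest of the path and $\sigma$ have log-density
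\[
\theta(\sigma)+\sqrt n\ip{h_1}\sigma-t\Phi(t,h_t)-\int_t^1\Phi(u,h_u)\,du .
\]
\item[iii.] For all $\phi$,
\[
\partial_\phi\Phi(t,h_t)=\E_t\phi,\qquad t\Var_t\phi\le\partial_\phi^2\Phi(t,h_t)\le\Var_t\phi,\qquad
\partial_\phi^2\Phi(0,0)=\int_0^1\E\Var_t\phi\,dt .
\]
\item[iv.] $\int_0^1\E\|\Gamma_t\|_\HS\,dt\le4n^{-1/3}$.
\end{enumerate}
\end{lemma}

Now fix $\beta\ge1$ and any $c:\Sigma\to\R$, and let $\theta$ depend on a matrix:
\begin{equation}
\label{eq:G}
\theta_M(x,y)=\beta n\big(\ip y{Mx}+c(x,y)\big),\qquad G(M)=\Phi(0,0;\theta_M).
\end{equation}
Write $z=Mx$ and $z_t=Mx_t$. In the next two lemmas, $M=UM_0$ for a fixed $M_0\in\mathrm{SO}(n)$. The matrix is drawn first and is included in $\mathcal F_0$. The bounds do not depend on $\Sigma$, $c$ or $M_0$.

\begin{lemma}
\label{lem:phase}
For each $J\in\{J_1,\dots,J_{b-1}\}$,
\[
\int_0^1\E\big|\ip{Jy}z-\ip{Jy_t}{z_t}\big|\,dt\le Cn^{-1/36}.
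\]
\end{lemma}

\begin{lemma}
\label{lem:laplace}
The Laplacian of $\mathrm{SO}(n)$ satisfies $|\E(\Delta G)(UM_0)|\le C\beta^2n^{2-1/36}$.
\end{lemma}

For comparison, the trivial bound on $\Delta G$ has order $\beta^2n^2$. Appendix \ref{app:main} deduces Theorem \ref{thm:main} from the lemmas, and Appendix \ref{app:additional} proves them.

\subsection{Analysis and consequences of main result}

We first pass from suprema to Gardner volumes. Let $\nu$ be a probability measure on a space of labels $\zeta$, and let $w_\zeta\in\B$ depend measurably on $\zeta$. Let $f(\zeta,z)$ be bounded, measurable and $\Lambda$-Lipschitz in $z\in\B$. Put
\[
V(M)=\int e^{f(\zeta,Mw_\zeta)}\,d\nu(\zeta).
\]
In the thermodynamic scaling, $\Lambda$ and $\log V$ have order $n$.

\begin{corollary}
\label{cor:volume}
We have $|\E\log V(U)-\E\log V(O)|\le\Lambda\varepsilon_n$. For every replica number $m\in(0,1]$,
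\[
\big|\log\E V(U)^m-\log\E V(O)^m\big|\le m\Lambda\varepsilon_n+\log4 .
\]
\end{corollary}

Next let $p=bP$, and let $D$ be any real $p\times n$ matrix. Form $Z=U'DU$ and $\widetilde Z=O'DO$, where $U'$ and $O'$ are independent Haar matrices of the corresponding groups on $\R^p$.

\begin{corollary}
\label{cor:patterns}
Let $f:S\times\R^p\to\R$ be $1$-Lipschitz in its second argument, with $f(\cdot,0)$ bounded. Then
\[
\Big|\E\sup_{w\in S}f(w,Zw)-\E\sup_{w\in S}f(w,\widetilde Zw)\Big|\le\|D\|(\varepsilon_n+\varepsilon_p).
\]
For measurable $f$ and any probability measure $\nu$ on $S$, the same bound holds for the free energies $n^{-1}\E\log\int e^{nf}d\nu$. In particular, if $\|D\|$ stays bounded, then $Z$ and $\widetilde Z$ have the same capacity for every sequence of weight sets and targets.
\end{corollary}

Every bi-unitarily invariant pattern matrix has the form $U'DU$, with $D$ independent of the Haar factors. This includes complex Gaussian patterns. In that case, when $P/N$ converges to a positive limit, $\widetilde Z$ may be replaced by a real $2P\times2N$ matrix with independent Gaussian entries. Indeed, the two ordered lists of singular values differ uniformly by $o(1)$, by the Marchenko--Pastur law and the convergence of the extreme singular values.

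For the targets \eqref{eq:targets}, the real and imaginary parts of a Gaussian pre-activation may therefore be treated as coming from two independent real patterns. This remains true for phasor or quantized weights, negative margins and non-convex targets.

For a second example, take spins $\tau\in\{\pm1\pm i\}^N$ with energy $\frac12\tau^\dagger U^\dagger DU\tau$, where $D$ is real, diagonal and bounded. Corollary \ref{cor:volume} shows that, at every temperature, the pressure per real coordinate is within $O(\varepsilon_n)$ of that of the orthogonally invariant Ising model with $2N$ spins and the same spectral law. This is the model treated in \cite{OAIglass}. In the same way, Corollary \ref{cor:patterns} transfers the perceptron formulas of \cite{OAIising,OAIsphere} when a bounded Lipschitz potential is applied to both parts of each pre-activation.

\subsection{Additional discussion of main result}

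In Bayesian inference the matrix acts on both the signal and the candidate, so Theorem \ref{thm:main} does not apply directly. The equivalence nevertheless holds. Let $w_\star$ have an arbitrary law on $\B$, and observe
\[
Y=\sqrt n\,\varphi(Mw_\star)+\xi ,
\]
where $\xi$ is a standard Gaussian vector in $\R^p$ and $w_\star,M,\xi$ are independent. Let $I_U$ and $I_O$ be the values of $I(w_\star;Y\mid M)$ for $M=U$ and $M=O$.

\begin{theorem}
\label{thm:info}
Fix $L$. Then $|I_U-I_O|=o(n)$, uniformly over all priors on $\B$, all $p\le Ln$ and all $L$-Lipschitz maps $\varphi:\R^n\to\R^p$.
\end{theorem}

The proof is in Appendix \ref{app:info}. Applied twice, the theorem covers sensing matrices $U'DU$, and so includes unitarily invariant linear channels and noisy phase retrieval from moduli.

\medskip
\noindent\textbf{All transitive groups.} For $n>16$, every closed subgroup of $\mathrm O(n)$ that is transitive on the sphere contains a conjugate of $\mathrm{SO}(n)$, $\mathrm{SU}(n/2)$ or $\mathrm{Sp}(n/4)$ \cite{MS,Borel}. A Haar element of $\mathrm U(N)$ is a Haar element of $\mathrm{SU}(N)$ times a phase of angle at most $2\pi/N$. Also, \eqref{eq:mean} holds on every coset. Hence \eqref{eq:mean} holds for the Haar measure of every transitive group. A compact group that reproduces the law of each single vector $Ow$ thus reproduces every one-vector optimum.

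\medskip
\noindent\textbf{Two vectors.} For a fixed unit vector $w$, the quantity $\ip{J_1Mw}{MJ_1w}$ equals $1$ when $M=U$. It tends to $0$ in probability when $M=O$. So Theorem \ref{thm:main} does not extend to two neurons that share their inputs.

\medskip
\noindent\textbf{The rate.} Let $S=\{e^{i\vartheta}w:\vartheta\in\R\}$ for a unit vector $w\in\C^N$, and let $f$ be the inner product. Then $\E F(U)=0$. On the other hand, $F(O)$ is the top eigenvalue of the symmetric part of a $2\times2$ corner of $O$, whose mean has order $n^{-1/2}$. So the exponent $1/150$ cannot be raised above $1/2$.

\section{Conclusions and limitations}

For a single neuron with invariant disorder, the complex structure of the patterns has no effect at leading order. A difference between two capacities must come from the dimensions, the spectrum, the weight set or the target.

Our theorems are comparisons, so a numerical answer still requires solving the real model. Hard constraints are treated up to a vanishing error, as in \eqref{eq:kinematic} and in our definition of capacity. We have not optimized the exponent. Fully connected layers with several neurons lie outside the theorem, and the two-vector example shows that they can behave differently.

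\appendix

\section{Proof of Theorem 1}
\label{app:main}

The oscillation of $F$ is at most $2$, so we may assume $n\ge4$.

\subsection{Part I: the means}

\emph{Bilinear problems.} Suppose $|\Sigma|\le(3n)^{2n}$, and put
\[
H(M)=\max_{(x,y)\in\Sigma}\big[\ip y{Mx}+c(x,y)\big].
\]
By Lemma \ref{lem:smooth}(i), for all $M$,
\begin{equation}
\label{eq:GH}
\Big|\frac{G(M)}{\beta n}-H(M)\Big|\le\frac{\log|\Sigma|+n}{\beta n}\le\frac{C\log n}\beta .
\end{equation}
Let $\overline G(M)=\E G(UM)$ on $\mathrm{SO}(n)$. The Laplacian commutes with translations, so Lemma \ref{lem:laplace} gives $\|\Delta\overline G\|_\infty\le C\beta^2n^{2-1/36}$. By Lemma \ref{lem:smooth}(iii), $\overline G$ is $\beta n$-Lipschitz.

Take $\tau=8\log n/(n-2)$. By (F1), the function $e^{\tau\Delta}\overline G$ is everywhere within $\pi\beta n^{-1/2}$ of its Haar mean. That mean is $\E G(O_+)$, where $O_+$ is Haar on $\mathrm{SO}(n)$. Since $\|e^{\tau\Delta}\overline G-\overline G\|_\infty\le\tau\|\Delta\overline G\|_\infty$, evaluation at the identity gives
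\[
|\E G(U)-\E G(O_+)|\le C\beta^2n^{1-1/36}\log n .
\]
With $\beta=n^{1/72}$, this and \eqref{eq:GH} yield
\begin{equation}
\label{eq:bilinear}
|\E H(U)-\E H(O_+)|\le Cn^{-1/72}\log n .
\end{equation}

\emph{General problems.} Let $\mathcal N\subset\B$ be a $1/n$-net with at most $(3n)^n$ points. Let $\Sigma$ consist of the pairs $(x,y)\in\mathcal N^2$ for which some $w\in S$ has $|w-x|\le1/n$. Let $g(x,y)$ be the supremum of $f(w,y)$ over those $w$. For $1\le\lambda\le n$ define
\[
F_\lambda(M)=\max_{(x,y)\in\Sigma}\Big[g(x,y)-\frac\lambda2|y-Mx|^2\Big].
\]
We have $g(x,y)\le F(M)+|y-Mx|+1/n$, so $F_\lambda\le F+1/(2\lambda)+1/n$. Choosing $x$ near a given $w$, and $y$ near $Mx$, gives $F_\lambda\ge F-3/n$.

Because $|Mx|=|x|$, the function $F_\lambda/\lambda$ is a bilinear problem. Apply \eqref{eq:bilinear} with $\lambda=n^{1/144}$ to obtain
\[
|\E F(U)-\E F(O_+)|\le Cn^{-1/144}\log n\le Cn^{-1/150}.
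\]

Finally, let $R$ be the reflection in a uniformly random hyperplane. For each $M$,
\[
\E_RF(MR)\ge\sup_{w\in S}\E_Rf(w,MRw)\ge F(M)-2/\sqrt n .
\]
So the means of $F$ over the two components of $\mathrm O(n)$ differ by at most $2/\sqrt n$. This proves \eqref{eq:mean}.

\subsection{Part II: the tails}

Fix $M_0,M_1\in\mathrm O(n)$, and suppose that $q=\Prob(F(UM_0)\ge a)>0$. Let $k=\lceil1/q\rceil\le2/q$, and let $U_1,\dots,U_k$ be independent Haar elements of $K$. Put
\[
F_k(M)=\max_{j\le k}F(U_jM).
\]
Given the $U_j$, the map $M\mapsto F_k(MM_0)$ is a one-vector problem. Also, $(U_jU)_{j\le k}$ has the same law as $(U_j)_{j\le k}$. Part I therefore gives $|\E F_k(M_0)-\E F_k(O)|\le Cn^{-1/150}$. The same holds for $M_1$, so
\[
|\E F_k(M_0)-\E F_k(M_1)|\le Cn^{-1/150}.
\]

By (F2), both $F_k(M_0)$ and $F_k(M_1)$ have variance at most $C/n$. The first is at least $a$ with probability at least $1-e^{-1}$. By Chebyshev's inequality, applied to each variable, the second is at least $a-Cn^{-1/150}$ with probability at least $1/2$. A union bound gives
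\[
\Prob\big(F(UM_1)\ge a-Cn^{-1/150}\big)\ge\frac1{2k}\ge\frac14\,\Prob\big(F(UM_0)\ge a\big).
\]
The resulting inequality between the two probabilities is trivial when $q=0$. Set one of $M_0,M_1$ equal to $I$ and average the other over $\mathrm O(n)$. This gives both halves of \eqref{eq:tail}. \hfill$\square$

\section{Additional proofs}
\label{app:additional}

\subsection{Proof of Lemma \ref{lem:smooth}}

All derivatives of positive order in $(h,\theta)$ of the terminal condition are bounded. It is standard that \eqref{eq:pde} then has a unique smooth solution with the same property; see \cite{JT} for one dimension. In any dimension, Duhamel's formula gives a local solution. The maximum principle gives $|\nabla_h\Phi|\le\sqrt{2n}$, so the solution is global. Differentiating Duhamel's formula bounds the remaining derivatives inductively. These bounds serve only to justify the calculus below.

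\emph{i and ii.} Under Wiener measure, It\^o's formula gives
\[
d\Phi(t,h_t)=\ip{\nabla\Phi}{dh_t}-\tfrac t2|\nabla\Phi|^2dt .
\]
Hence $\Phi$ is a supermartingale and $e^\Phi$ is a submartingale. Part i follows from Jensen's inequality and $|\sigma|^2\le2$.

By Girsanov's theorem, the log-density of \eqref{eq:sde} on a time interval is the integral over that interval of
\[
u\ip{\nabla\Phi}{dh_u}-\tfrac{u^2}2|\nabla\Phi|^2du=u\,d\Phi(u,h_u).
\]
Integration by parts gives part ii. In the second formula, the boundary term $\Phi(1,h_1)$ cancels the normalization of the law of $\sigma$.

\emph{iii.} Let $\mathcal L=\partial_t+\frac12\Delta_h+t\ip{\nabla\Phi}{\nabla}$. Differentiating \eqref{eq:pde} gives
\[
\mathcal L\,\partial_\phi\Phi=0,\qquad \mathcal L\,\partial^2_\phi\Phi=-t|\nabla\partial_\phi\Phi|^2,
\]
with terminal values $\E_1\phi$ and $\Var_1\phi$. Thus $\partial_\phi\Phi(t,h_t)$ is the martingale $\E_t\phi$. Write $[\phi]_t$ for its quadratic variation. Then
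\[
\partial_\phi^2\Phi(t,h_t)=\E_t\Var_1\phi+\E_t\int_t^1u\,d[\phi]_u,\qquad
\Var_t\phi=\E_t\Var_1\phi+\E_t\int_t^1d[\phi]_u .
\]
The two inequalities follow from $t\le u\le1$. The identity at $t=0$ follows from Fubini's theorem.

\emph{iv.} Translating $h$ by $v$ has the same effect as adding $\sqrt n\ip v\cdot$ to $\theta$. So part iii gives $\nabla\Phi=\sqrt n\,\sigma_t$ and $\nabla^2\Phi\succeq nt\,\Gamma_t\succeq0$. Since $d\sigma_t=n^{-1/2}\nabla^2\Phi\,dW_t$,
\[
2\ge\E|\sigma_1|^2\ge\frac1n\int_0^1\E\|\nabla^2\Phi\|_\HS^2\,dt\ge n\int_0^1t^2\,\E\|\Gamma_t\|_\HS^2\,dt .
\]
Also $\|\Gamma_t\|_\HS\le\operatorname{Tr}\Gamma_t\le2$. By Cauchy--Schwarz on $[\delta,1]$, the integral in part iv is at most $2\delta+\sqrt{2/(n\delta)}$. Take $\delta=n^{-1/3}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:phase}}

Put $s=\ip{Jy}z$, $s_u=\ip{Jy_u}{z_u}$ and $\eta(u)=\E\|\Gamma_u\|_\HS$. Then $\eta\le2$ and $\int_0^1\eta\le4n^{-1/3}$. If $v$ is an $\mathcal F_u$-measurable vector with $|v|\le C$, and $u'\ge u$, then
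\begin{equation}
\label{eq:basic}
\E\ip{\sigma_{u'}-\sigma_u}v^2\le\E\ip{\sigma-\sigma_u}v^2=\E\ip v{\Gamma_uv}\le C\eta(u).
\end{equation}
Fix $t\in(0,1)$ and set $\rho=\eta(t)+n^{-1/3}$.

\medskip
\emph{Step 1: two replicas.} Run the diffusion up to time $t$. Then draw two conditionally independent continuations $(h^1,\sigma^1)$ and $(h^2,\sigma^2)$. By Lemma \ref{lem:smooth}(ii), their joint law given $M$ has density $e^\ell$ relative to a reference measure that does not depend on $M$, where
\begin{equation}
\label{eq:ell}
\ell=\sum_{r=1}^2\Big[\theta_M(\sigma^r)+\sqrt n\ip{h_1^r}{\sigma^r}-\int_t^1\Phi(u,h_u^r)\,du\Big]-\int_0^t\Phi(u,h_u)\,du-t\Phi(t,h_t).
\end{equation}
Define
\[
e=y^1-y^2,\qquad A=\sum_{i=0}^{b-1}(J_ie)(J_iJe)^T .
\]
The matrix $A$ is $b$ times the average of the conjugates of $ee^TJ^T$ by the group $\{\pm J_i\}$. It therefore commutes with every $J_i$. Conjugation by $J$ sends $ee^TJ^T$ to the negative of its transpose, so $A^T=-A$. Hence $A\in\mathfrak k$, and $\|A\|\le C$.

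\medskip
\emph{Step 2: rotation.} Hold both paths and both configurations fixed. Then $A$ is a fixed element of $\mathfrak k$. By invariance of Haar measure, the integral of $e^\ell$ over $U$ is unchanged when $M$ is replaced by $\exp(\vartheta A)M$. Differentiate twice at $\vartheta=0$, and integrate over the reference measure. We obtain
\begin{equation}
\label{eq:fisher}
\E(\ell')^2=-\E\,\ell'' .
\end{equation}
Along this rotation, $|\theta''|\le C\beta n$ and $\theta'=\beta n\phi$, where
\begin{equation}
\label{eq:phi}
\phi(x,y)=\ip y{AMx}=\sum_{i=0}^{b-1}\ip{J_ie}y\ip{J_iJe}{Mx}.
\end{equation}
The vector $e$ is held fixed whenever $\phi$ is averaged over $\Sigma$. By Lemma \ref{lem:smooth}(iii), $\ell'=\beta n\,\Xi$ with
\[
\Xi=\sum_{r=1}^2\Big[\phi(\sigma^r)-\int_t^1\mu_u^r(\phi)\,du\Big]-\int_0^t\mu_u(\phi)\,du-t\mu_t(\phi).
\]

The function $\phi$ is a sum of at most four products of two linear forms of bounded norm. So any law $\mu$ on $\Sigma$, with mean $\bar\sigma$ and covariance $\Gamma$, satisfies
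\begin{equation}
\label{eq:quad}
\Var_\mu\phi\le C\|\Gamma\|,\qquad|\mu(\phi)-\phi(\bar\sigma)|\le C\|\Gamma\| .
\end{equation}
Apply the bound $\partial_\phi^2\Phi\le\Var\phi$ to each occurrence of $\Phi$ in \eqref{eq:ell}. Then \eqref{eq:fisher} gives
\begin{equation}
\label{eq:Xi}
\E\,\Xi^2\le\frac C{\beta n}+C\int_0^1\eta(u)\,du+C\eta(t)\le C\rho .
\end{equation}

\medskip
\emph{Step 3: evaluation of $\Xi$.} In this step, $\approx$ denotes an error of mean square at most $C(\eta(t)+\eta(u))$. All factors are bounded, so these relations can be multiplied. By \eqref{eq:quad}, $\mu_u^r(\phi)\approx\phi(\sigma_u^r)$.

First let $u\le t$. Write $e=(y^1-y_t)-(y^2-y_t)$. By \eqref{eq:basic} at time $t$, $\ip{J_ie}{y_u}\approx0$ for every $i$. Hence $\mu_u(\phi)\approx0$.

Now let $u>t$, and consider the first replica. Write
\[
e=(y^1-y^1_u)+(y^1_u-y_t)-(y^2-y_t).
\]
Let $v$ be a bounded vector determined by $M$ and the first path up to time $u$. We apply \eqref{eq:basic} at time $u$ to the first term. We apply it at time $t$ to the third term, which is conditionally independent of $v$ given $\mathcal F_t$. Thus $\ip ev\approx\ip{y_u^1-y_t}v$. Dropping the superscript, and using \eqref{eq:basic} at time $t$ once more, we find
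\begin{align*}
\ip{J_ie}{y_u}&\approx\ip{J_i(y_u-y_t)}{y_u}\approx\ip{J_i(y_u-y_t)}{y_u-y_t}=\mathbf 1_{i=0}\,|y_u-y_t|^2,\\
\ip{Je}{z_u}&\approx s_u-\ip{Jy_t}{z_u}\approx s_u-s_t .
\end{align*}
By \eqref{eq:phi}, $\mu_u^1(\phi)\approx|y_u-y_t|^2(s_u-s_t)$.

The same argument, with $(y,z)$ in place of $(y_u,z_u)$, shows that $\phi(\sigma^1)$ equals $|y-y_t|^2(s-s_t)$ up to an error of mean square $C\eta(t)$. Since $\phi$ is even in $e$, the second replica behaves identically. Minkowski's inequality now gives $\E(\Xi-X^1-X^2)^2\le C\rho$, where $X^r$ is the value on replica $r$ of
\[
X=|y-y_t|^2(s-s_t)-\int_t^1|y_u-y_t|^2(s_u-s_t)\,du .
\]
By conditional independence, $\E X^1X^2=\E(\E_tX)^2\ge0$. Together with \eqref{eq:Xi}, this proves
\begin{equation}
\label{eq:X}
\E X^2\le C\rho .
\end{equation}

\medskip
\emph{Step 4: an integral inequality.} Put
\[
d_u=s-s_u,\qquad q=|y-y_t|^2,\qquad q_u=\min\big(q,|y_u-y_t|^2\big).
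\]
Expanding $q$ shows that $0\le|y_u-y_t|^2-q_u\le2|\ip{y-y_u}{y_u-y_t}|$. By \eqref{eq:basic}, the bound \eqref{eq:X} therefore also holds for
\[
\widetilde X=qd_t-\int_t^1q_u(d_t-d_u)\,du=\Big(q-\int_t^1q_u\,du\Big)d_t+\int_t^1q_ud_u\,du .
\]
Since $0\le q_u\le q$, we have
\[
|\widetilde X|\ge q\,g_t,\qquad\text{where }g_t=t|d_t|-\int_t^1|d_u|\,du .
\]
If $q>|\widetilde X|^{2/3}$, this gives $g_t\le|\widetilde X|^{1/3}$. Otherwise we use $d_t=\ip{J(y-y_t)}z+\ip{Jy_t}{z-z_t}$ to get
\[
g_t\le|d_t|\le|\widetilde X|^{1/3}+|\ip{Jy_t}{z-z_t}| .
\]
Combining the two cases with \eqref{eq:basic} gives $\E g_t\le C(\eta(t)+n^{-1/3})^{1/6}$ for every $t\in(0,1)$.

Let $R(t)=\int_t^1\E|d_u|\,du$. Then $R(1)=0$, and $-(tR(t))'=\E g_t$ almost everywhere. By Jensen's inequality,
\[
tR(t)\le C\Big(\int_0^1\eta+n^{-1/3}\Big)^{1/6}\le Cn^{-1/18}.
\]
Since $|d_u|\le2$, it follows that $R(0)\le2t+Cn^{-1/18}/t$. Take $t=n^{-1/36}$. \hfill$\square$

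\subsection{Proof of Lemma \ref{lem:laplace}}

For skew-symmetric $A$, let $\partial_A$ denote differentiation along $\exp(\vartheta A)M$. Then $\Delta=\sum_A\partial_A^2$, summed over an orthonormal basis of $\mathfrak{so}(n)$. Define $\Delta_K$ in the same way from $\mathfrak k$. By Haar invariance, $\E(\Delta_KG)(UM_0)=0$. It therefore suffices to bound the mean of $(b\Delta_K-\Delta)G$.

By Lemma \ref{lem:smooth}(iii), with expectations taken given $M$,
\begin{equation}
\label{eq:second}
\partial_A^2G=\beta n\,\E\ip y{A^2z}+\beta^2n^2\int_0^1\E\Big[\ip A{yz^T}_\HS^2-\ip A{\E_t\,yz^T}_\HS^2\Big]dt .
\end{equation}

For either Lie algebra $\mathfrak g$, the symmetric matrix $\sum_AA^2$ commutes with a group that is transitive on the sphere. So it is scalar, and taking traces shows that it equals $-(\dim\mathfrak g/n)I$. We have $\dim\mathfrak{so}(n)/n=(n-1)/2$, while $b\dim\mathfrak k/n$ is $n/2$ or $n/2+1$. The first term of \eqref{eq:second} thus contributes at most $\frac32\beta n$ in absolute value to $(b\Delta_K-\Delta)G$.

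The orthogonal projections of a matrix $X$ onto $\mathfrak{so}(n)$ and $\mathfrak k$ are
\[
\Pi X=\tfrac12(X-X^T),\qquad \Pi_KX=\frac1b\sum_{i=0}^{b-1}J_i(\Pi X)J_i^T .
\]
Hence
\[
Q(X):=b\|\Pi_KX\|_\HS^2-\|\Pi X\|_\HS^2=\frac12\sum_{i=1}^{b-1}\ip{J_i(X-X^T)J_i^T}X_\HS
\]
is a quadratic form of norm at most $3$. The second term of \eqref{eq:second} contributes
\begin{equation}
\label{eq:Qterm}
\beta^2n^2\int_0^1\E\big[Q(yz^T)-Q(\E_t\,yz^T)\big]dt .
\end{equation}
On rank-one matrices, skew-symmetry of the $J_i$ gives
\[
Q(yz^T)=\frac12\sum_{i=1}^{b-1}\ip{J_iy}z^2 .
\]
The matrix $\E_t\,yz^T-y_tz_t^T$ is a block of $\Gamma_t$ multiplied by $M^T$. Its Hilbert--Schmidt norm is therefore at most $\|\Gamma_t\|_\HS$, and
\[
\big|Q(yz^T)-Q(\E_t\,yz^T)\big|\le C\|\Gamma_t\|_\HS+\sum_{i=1}^{b-1}\big|\ip{J_iy}z-\ip{J_iy_t}{z_t}\big| .
\]
Average over $U$. By Lemmas \ref{lem:smooth}(iv) and \ref{lem:phase}, the mean of \eqref{eq:Qterm} is at most $C\beta^2n^{2-1/36}$ in absolute value. \hfill$\square$

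\subsection{Proofs of the corollaries}

\emph{Corollary \ref{cor:volume}.} Let $(\zeta_j,\xi_j)$ be a Poisson process with intensity $d\nu(\zeta)\,e^{-\xi}d\xi$, independent of the matrices. Almost surely $\sup_j\xi_j<\infty$, so
\[
F(M)=\Lambda^{-1}\sup_j\big[f(\zeta_j,Mw_{\zeta_j})+\xi_j\big]
\]
is a one-vector problem. For fixed $M$, we have $\Prob(\Lambda F(M)\le a)=\exp(-V(M)e^{-a})$. Thus $\Lambda F(M)-\log V(M)$ has the standard Gumbel law. Averaging \eqref{eq:mean} over the Poisson process gives the first claim.

Integrating \eqref{eq:tail} gives $\E e^{m\Lambda F(U)}\le4e^{m\Lambda\varepsilon_n}\E e^{m\Lambda F(O)}$, and likewise with $U$ and $O$ exchanged. For $m<1$, the Poisson average of $e^{m\Lambda F(M)}$ is $V(M)^m$ times a finite constant depending only on $m$. This gives the second claim for $m<1$. For $m=1$ the two moments are equal, since $Uw$ and $Ow$ have the same law.

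\emph{Corollary \ref{cor:patterns}.} By scaling, assume $\|D\|=1$. Given $U'$, the supremum is a one-vector problem in $U$, so we may replace $U$ by $O$ at cost $\varepsilon_n$. Given $O$, it is a one-vector problem in $U'$ on the set $DOS$, after taking the supremum over each fiber of $w\mapsto DOw$. So we may replace $U'$ by $O'$ at cost $\varepsilon_p$. This argument only needs $f(\cdot,0)$ to be bounded above, so the Poisson representation extends it to free energies. For capacities, take $f(w,z)=-\dist(z,T)$. \hfill$\square$

\section{Mutual information and the proof of Theorem 2}
\label{app:info}

We first show that imaginary overlaps can be excluded at bounded cost.

\medskip
\noindent\textbf{Claim.} \emph{Let $\omega_1,\dots,\omega_6$ be skew-symmetric bilinear forms of norm at most one, and let $0<\delta<1$. For $u,u'\in\B$, write $u\sim u'$ if $|\omega_j(u,u')|\le\delta$ for all $j$. Then every probability measure $\mu$ on $\B$ satisfies}
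\[
-\int\log\mu\{u':u'\sim u\}\,d\mu(u)\le C(\delta).
\]

\emph{Proof of claim.} Suppose that no two terms of a sequence $u_1,\dots,u_k$ are related. Color each pair $a<a'$ by three data: an index $j$ with $|\omega_j(u_a,u_{a'})|>\delta$, the sign of that value, and the cell containing $\ip{u_a}{u_{a'}}$ in a grid of mesh $\delta^2/8$. Fix an integer $l>6/\delta^2$. If $k=k(\delta)$ is large, Ramsey's theorem gives a monochromatic subsequence of length $2l$.

Let $m$ and $m'$ be the averages of its first and second halves. Then $|\omega_j(m,m')|>\delta$, while $|m-m'|^2\le4/l+\delta^2/4<\delta^2$. This contradicts $\omega_j(m,m)=0$.

So any $k$ points contain a related pair. Two independent samples from any probability measure are therefore related with probability at least $k^{-2}$. Apply this to $\mu$ conditioned on $B_r=\{u:\mu\{u':u'\sim u\}\le r\}$. We get $k^{-2}\mu(B_r)^2\le r\mu(B_r)$, so $\mu(B_r)\le k^2r$. Integrating this tail bound proves the claim. \hfill$\square$

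\medskip
\emph{Proof of Theorem \ref{thm:info}.} Let $\nu$ be the prior, and put $z_\star=Mw_\star$. For $S\subset\B$ define
\[
V_M(S)=\int_S\exp\Big(-\tfrac12|Y-\sqrt n\,\varphi(Mw)|^2\Big)d\nu(w).
\]
Then $I(w_\star;Y\mid M)=-p/2-\E\log V_M(\B)$.

Let $H$ and $H'$ be the spans of the vectors $J_iw_\star$ and $J_iz_\star$, respectively, over $i\ge1$. Write $\Pi_H$ for the orthogonal projection onto $H$, and set
\[
S_1=\{w\in\B:|\Pi_Hw|\le2\delta\},\qquad S_2=\{w\in\B:|\Pi_{H'}Mw|\le2\delta\}.
\]
Given $(M,Y)$, the signal is a sample from the posterior. Apply the claim to the posterior law of $w/|w|$, with $0/0=0$, and to the forms given by $J_i$ and $M^TJ_iM$. For either group we obtain
\begin{equation}
\label{eq:restrict}
\E\log V_M(\B)-C(\delta)\le\E\log V_M(S_1\cap S_2)\le\E\log V_M(S_1)\le\E\log V_M(\B).
\end{equation}

Now condition on $(w_\star,z_\star,\xi)$, which has the same law for both groups and determines $Y$. The exponent in $V_M$ is $n\Lambda$-Lipschitz in $Mw\in\B$, where $\Lambda=L(2L+|\xi|/\sqrt n)$. The mean of $\Lambda$ is bounded in terms of $L$. If $w_\star=0$, then $S_1=S_2=\B$ and Corollary \ref{cor:volume} applies directly. So assume $w_\star\ne0$.

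Let $\widehat O$ be uniform among the orthogonal maps that send $J_iw_\star$ to $J_iz_\star$ for all $i\ge0$. The conditional law of $U$ is uniform among the $\mathbb F$-linear maps of this kind. Corollary \ref{cor:volume}, applied on the orthogonal complements, gives
\begin{equation}
\label{eq:hat}
|\E\log V_U(S_1)-\E\log V_{\widehat O}(S_1)|\le n\Lambda\varepsilon_{n-b}.
\end{equation}

It remains to compare $\widehat O$ with $O$. Independently of $\widehat O$, draw a uniform orthonormal frame $(v_i)_{i=1}^{b-1}$ in $z_\star^\perp$. Let $R$ be an orthogonal map, chosen as a function of this frame, that sends $J_iz_\star/|z_\star|$ to $v_i$ and is the identity on the orthogonal complement of $E=H'+\operatorname{span}(v_i)$. Then $R\widehat O$ has the conditional law of $O$, so we take $O=R\widehat O$. For every $z$,
\[
|Rz-z|\le2|\Pi_Ez|=2|\Pi_ERz| .
\]
Outside an event of probability $C/n$, the Gram matrix of the two frames is at least $I/4$. In that case $|\Pi_Ez|\le2(|\Pi_{H'}z|+|\Pi_{RH'}z|)$ for all $z$. We draw two conclusions.

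First, $RH'=OH$. So outside the exceptional event, every $w\in S_1\cap S_2$ satisfies $|Ow-\widehat Ow|\le C\delta$. Hence
\[
\E\log V_O(S_1\cap S_2)\le\E\log V_{\widehat O}(S_1)+Cn\Lambda(\delta+n^{-1}).
\]
Second, for fixed $\widehat O$ and $w\in S_1$, we have $\E_R|Ow-\widehat Ow|\le C(\delta+n^{-1/2})$. The Gibbs measure associated with $V_{\widehat O}(S_1)$ does not depend on $R$. Jensen's inequality under that measure gives
\[
\E\log V_O(S_1)\ge\E\log V_{\widehat O}(S_1)-Cn\Lambda(\delta+n^{-1/2}).
\]

Average these two bounds and \eqref{eq:hat} over $(w_\star,z_\star,\xi)$, and combine them with \eqref{eq:restrict}. We obtain
\[
\frac1n|I_U-I_O|\le C(L)\big(\delta+\varepsilon_{n-b}+n^{-1/2}\big)+\frac{2C(\delta)}n .
\]
Let $n\to\infty$ and then $\delta\to0$. \hfill$\square$

\end{document}
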